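\documentclass[aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Statistical physics of principal minors: A glass phase of diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Give each principal submatrix of a positive semidefinite matrix a weight equal to the power $\beta$ of its determinant. Cavity computations have suggested that, for diagonally dominant matrices, this system has no finite-temperature transition and the Bethe approximation is exact on locally tree-like graphs. We disprove both statements for $\Lambda/K$ times the Laplacian of a random $K$-regular graph. For every $K\ge3$ and $1<\Lambda<(K-1)/(K-2)$, and at all sufficiently low temperatures, two replicas have a nonzero connected overlap, no homogeneous cavity solution has the right local statistics, and the free energy is not determined by the local structure of the graph. The window is sharp: outside its closure the overlap vanishes and the cavity solution is exact at all sufficiently low temperatures. For the Laplacian itself ($\Lambda=K\ge3$) this holds at every temperature. The main step shows that the ground states on the Bethe lattice in the window are quasi-perfect codes of negative entropy. It also shows that perfect codes in graphs of large girth asymptotically maximize the number of rooted spanning forests, among all $K$-regular graphs with the same density of roots.
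\end{abstract}

\maketitle

\section{Introduction}

The sum of powers of principal minors of a matrix is a partition function in which the power $\beta$ is the inverse temperature. It normalizes exponentiated determinantal point processes \cite{KT} and gives the Shannon--R\'enyi entropies of free fermions \cite{NRR}. For positive semidefinite matrices it can be approximated efficiently when $\beta\le1$ \cite{ALOV}, and recent algorithms reach products of two determinantal weights \cite{CL}. Approximation is NP-hard for very large $\beta$ \cite{Ohsaka}.

For a graph Laplacian, a principal minor counts the spanning forests rooted at the absent indices \cite{Chaiken}. These roots form a repulsive lattice gas, and a scalar factor in front of the Laplacian acts as a chemical potential. The chain was solved in Ref.~\cite{NRR}. Ramezanpour and Rajabpour \cite{RR} treated $\Lambda/K$ times the Laplacian of a random $K$-regular graph by the cavity method. They saw no finite-temperature transition and suggested that diagonal dominance is the reason. They also expected the method to be asymptotically exact for diagonally dominant matrices on locally tree-like graphs. Numerical instabilities, in a range that includes $K=3$, $\Lambda=1.5$, were attributed to a discontinuity at zero temperature.

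We prove that for every $K\ge3$ the model has a low-temperature glass phase when
\begin{align}\label{window}
1<\Lambda<\Lambda_c=\frac{K-1}{K-2},
\end{align}
and has none when $\Lambda<1$ or $\Lambda>\Lambda_c$. The example above lies inside the window. The Laplacian lies outside, and for it we confirm the prediction of Ref.~\cite{RR} at all temperatures. That paper closes by asking about the roots from the viewpoint of coding theory. On the Bethe lattice we find that optimal roots form a quasi-perfect code, and this is the cause of the transition: a random graph cannot accommodate the optimal codes.

Glass phases on random regular graphs are known for short-range models, from cavity computations \cite{RBMM} and from rigorous work on independent sets and the Ising antiferromagnet \cite{DSS,CLMS}. Here the interaction is many-body and has infinite range, and the spacing of the roots is unbounded across the window. We control the ground states by exchanging branches. Exchange arguments of this kind were used for one-dimensional gases \cite{Hubbard} and for extremal trees \cite{HW}. We exclude the ground states from random graphs by the first-moment method \cite{Bollobas}, in the entropy form of Refs.~\cite{Bowen,BS}. The closest earlier result is that of Backhausz and Szegedy \cite{BS}, who exclude approximate coverings of a fixed finite graph, such as perfect codes. Our ground states need not be coverings. The extremal result on forests is an analogue of McKay's bound for spanning trees \cite{McKay}, and of the optimality of codes for pair potentials \cite{CZ}.

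Section~\ref{S1} contains the definitions and the theorems. They are proved in Sec.~\ref{S2}, and Sec.~\ref{S3} lists what remains open. The entropy estimates are in Appendix~\ref{app}.

\section{The problem statement and definitions}\label{S1}

Fix $K\ge3$ and put $k=K-1$. A graph $G$ is simple and $K$-regular, with $N$ vertices and Laplacian $\Lm$. Let $\Am=(\Lambda/K)\Lm$ with $\Lambda>0$; this matrix is diagonally dominant. For $\cc\in\{0,1\}^N$, let $\Am(\cc)$ be the submatrix on the indices with $c_i=1$. Vertices with $c_i=0$ are \emph{roots}, and $h(\cc)$ is their density. The minor is positive exactly when every component of $G$ has a root. For $\beta>0$ put
\begin{align}
Z_G=\sum_{\cc}[\det\Am(\cc)]^\beta=e^{-\beta Nf_G},
\end{align}
and write $\langle\cdot\rangle$ for the Gibbs average. The order parameter is the mean square of the connected overlap of two independent replicas,
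\begin{align}
Q_G=\langle q(\cc,\cc')^2\rangle,\qquad
q(\cc,\cc')=\frac1N\sum_i\tilde c_i\tilde c_i',\qquad \tilde c_i=c_i-1+h(\cc).
\end{align}
Almost all vertices of a random regular graph have the same neighborhood, so $Q_G$ is an Edwards--Anderson parameter that measures amorphous order.

A sequence of graphs is \emph{tree-like} if, for each $\ell$, only $o(N)$ vertices lie on cycles of length at most $\ell$. Let $\T$ be the $K$-regular tree and $V_r$ the number of its vertices within distance $r$ of a given one. A \emph{ball} is the isomorphism type of a finite-radius neighborhood of a directed edge of $\T$, together with its spins $c_i$. Its \emph{frequency} in $(G,\cc)$ is the fraction of directed edges with that neighborhood.

Put $z=(\Lambda/K)^\beta$. After rescaling the variances, the homogeneous cavity equation of Ref.~\cite{RR} is an equation for a probability measure $M$ on $[0,1/k]$:
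\begin{align}\label{cavity}
M\propto\delta_0+z\int\Big(K-\sum_{j=1}^ku_j\Big)^\beta\,\delta_{1/(K-\sum_ju_j)}\prod_{j=1}^kM(du_j).
\end{align}
A solution predicts local statistics $\mu_M$, defined in Sec.~\ref{S21}. It also predicts $N^{-1}\ln Z_G\to\Phi(M)=\ln Z_v-\frac K2\ln Z_e$, where
\begin{align}
Z_v=1+z\int\Big(K-\sum_{j=1}^Ku_j\Big)^\beta\prod_{j=1}^KM(du_j),\qquad
Z_e=\int(1-uu')^\beta M(du)M(du').
\end{align}

\begin{theorem}\label{glass}
Let $K\ge3$ and $1<\Lambda<\Lambda_c$, and let $G_N$ be a uniformly random $K$-regular graph. There are $\beta_0,R<\infty$ and $\epsilon>0$, depending only on $K$ and $\Lambda$, such that the following hold for every $\beta\ge\beta_0$.

(a) $\liminf_N\mathbb E\,Q_{G_N}\ge\epsilon$.

(b) With probability tending to one, for every configuration on $G_N$ and every solution $M$ of Eq.~\eqref{cavity}, some ball $B$ of radius at most $R$ has frequency at least $\mu_M(B)+\epsilon$.

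(c) There is a tree-like sequence $G_N'$, built from $G_N$ and not depending on $\beta$, such that $f_{G'_N}\le f_{G_N}-\epsilon$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{liquid}
Let $K\ge3$, and let $\Delta$ be the distance from $\ln\Lambda$ to the interval $[0,\ln\Lambda_c]$. Suppose that
\begin{align}\label{dob}
\beta C_K<4\cosh^2(\beta\Delta/2),\qquad C_K=\frac{7K}{6(K-1)(K-2)}.
\end{align}
Then Eq.~\eqref{cavity} has a unique solution $M$, and $\mu_M$ is the unique Gibbs measure on $\T$. Along every tree-like sequence the Gibbs measures converge locally to $\mu_M$, $Q_G\to0$, and $N^{-1}\ln Z_G\to\Phi(M)$.
\end{theorem}

Condition \eqref{dob} holds for $\beta<4/C_K$. Inside the window, therefore, the order parameter vanishes at high temperature and is positive at low temperature. The condition also holds for all large $\beta$ when $\Lambda\notin[1,\Lambda_c]$, so the window is sharp. Since $\max_tt/(4\cosh^2(t/2))<0.224$, it holds for all $\beta$ when $\Delta\ge0.224\,C_K$. This includes the Laplacian, for which $\Delta\ge\ln(3/2)$ and $C_K\le7/4$.

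The two theorems also give a thermodynamic singularity in the window. Take typical realizations of $G_N$ and $G_N'$, and a subsequence along which both convex functions $N^{-1}\ln Z$ of $\beta$ converge. The two limits agree for small $\beta$ and differ for large $\beta$. At least one of them is not analytic on $(0,\infty)$.

Finally, let $\mathcal F(h)$ be the supremum of the limits of $N^{-1}\ln\det\Lm(\cc)$, over all sequences of $K$-regular graphs and configurations with $h(\cc)\to h$. A set of roots is a \emph{perfect $r$-code} if every vertex is within distance $r$ of exactly one root.

\begin{theorem}\label{codes}
Let $K\ge3$ and $0<h<1/2$. The value $\mathcal F(h)$ is attained by tree-like sequences. In any local limit of such a sequence the roots form a quasi-perfect code: for some $r\ge0$, almost surely, they are at mutual distance at least $2r+1$ and every vertex is within distance $r+1$ of one of them. If $h=1/V_s$ with $s\ge1$, then perfect $s$-codes in tree-like graphs attain $\mathcal F(h)$.
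\end{theorem}

\section{Gaussian messages and the phase diagram}\label{S2}

\subsection{Bethe equations for the determinants}\label{S21}

For a configuration on $\T$, the cavity variances of the Gaussian field with precision matrix $\Lm(\cc)$ obey
\begin{align}\label{BP}
u_{i\to j}=\frac{c_i}{K-\sum_{l\in\partial i\setminus j}u_{l\to i}}.
\end{align}
On $[0,1/k]$ this recursion contracts the supremum norm by the factor $1/k$. It therefore has a unique solution there, which is continuous in $\cc$.

Let $\Gamma(i,j)$ be the sum of $K^{-t-1}$ over the walks from $i$ to $j$ that avoid the roots, where $t$ is the length. If $c_i=1$, then $\Gamma(i,i)=(K-\sum_{l\in\partial i}u_{l\to i})^{-1}$. The message $u_{i\to j}$ is the same sum over closed walks at $i$ that stay in the \emph{branch} of $i$, the component of $\T$ minus the edge $ij$ that contains $i$.

For a finite subtree $W$, let $\Lm_W$ be the restriction of $\Lm(\cc)$ to $W$, with the diagonal entries replaced by $K-\sum_{l\in\partial i\setminus W}u_{l\to i}$. By the Schur complement formula, adding to $W$ a neighbor $l$ of $i\in W$ multiplies $\det\Lm_W$ by $1/u_{l\to i}$ if $c_l=1$, and by $1$ otherwise. In particular $\det\Lm_W>0$.

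Given a solution $M$, put independent variables $u\sim M$ on the edges entering $W$. Weight them, together with the spins in $W$, by $z^{\sum_Wc_i}(\det\Lm_W)^\beta$. Equation \eqref{cavity} says that the resulting laws are consistent as $W$ grows. This defines $\mu_M$. The variables $u$ obey Eq.~\eqref{BP}, so they are the messages of $\cc$. The two messages on an edge have the law $(1-uu')^\beta M(du)M(du')/Z_e$.

Because $\Lm$ has a zero mode, the passage to finite graphs needs some care. Call a configuration on $\T$ \emph{absorbing} if simple random walk from any vertex hits a root almost surely. Call a law \emph{invariant} if it is preserved by the automorphisms of $\T$.

Under an invariant law, almost every configuration that has a root is absorbing. Indeed, the probability of never hitting a root is a subharmonic function of the starting point. It has constant mean, so it is almost surely harmonic. It is nonnegative and vanishes at a root, so it vanishes everywhere.

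\begin{lemma}\label{local}
Let $(G_n,\cc_n)$ have positive minors. Suppose that the neighborhoods of vertex sets $W_n$ converge to those of a finite set $W$ in a disjoint union of copies of $\T$. Suppose that each copy carries an absorbing configuration and meets $W$ in a subtree. Make a fixed change of spins, edges or vertices that touches no vertex outside $W_n$. Then the ratio of the minors of $\Lm$ after and before the change converges to the corresponding ratio for $\det\Lm_W$.
\end{lemma}

\begin{proof}
Let $\mathbf O_n$ be the restriction of $\Lm(\cc_n)$ to the complement of $W_n$. The change does not affect it. For a non-root $l$ outside $W_n$ and adjacent to $i\in W_n$, let $F_n=\mathbf O_n^{-1}\delta_l$, extended by zero. The number $F_n(l)$ is the effective resistance from $l$ to a set that contains its neighbor $i$. By the maximum principle, $0\le F_n\le F_n(l)\le1$.

Any limit of $F_n$ is thus a bounded solution of the same Dirichlet problem on the trees. By absorption and optional stopping, that solution is unique. It equals $u_{l\to i}$ at $l$ and vanishes on the other branches. So the Schur complement of $\mathbf O_n$ converges to $\Lm_W$, both before and after the change.
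\end{proof}

Two cases will be used repeatedly. Turning $i$ into a root multiplies $\det\Am(\cc)$, in the limit, by
\begin{align}\label{flip}
\zeta_i=\frac{K}{\Lambda\,(K-\sum_{l\in\partial i}u_{l\to i})}\in\Big[\frac1\Lambda,\frac{\Lambda_c}{\Lambda}\Big].
\end{align}
Next, take two distant directed edges with forward messages $u_1,u_2$ and backward messages $u_1',u_2'$. Exchanging their heads multiplies the minor by
\begin{align}\label{switch}
\frac{(1-u_1u_2')(1-u_2u_1')}{(1-u_1u_1')(1-u_2u_2')}=1+\frac{(u_1-u_2)(u_1'-u_2')}{(1-u_1u_1')(1-u_2u_2')}.
\end{align}
Rewirings of this kind keep a graph tree-like.

\begin{lemma}\label{girth}
Take vertices at mutual distance more than $\ell+2$, none of them on a cycle of length at most $\ell$. Delete a star of one or $K$ edges at each, and add a forest of new edges joining vertices of different stars. Then no new cycle of length at most $\ell$ appears.
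\end{lemma}

\begin{proof}
A new cycle contains a maximal path of old edges, whose ends lie in the stars. If they lie in different stars, the path is longer than $\ell$. Otherwise the rest of the cycle has at least two edges. At most two deleted edges then close the path to an old cycle through the center of the star, and this cycle is no longer than the new one.
\end{proof}

\subsection{Zero-temperature limit on the Bethe lattice}\label{S22}

Assume Eq.~\eqref{window}. Given distant directed edges $e_0,\dots,e_K$ with tails $t_0,\dots,t_K$, consider three moves.
\begin{itemize}
\item[(I)] Exchange the heads of $e_1$ and $e_2$.
\item[(II)] Suppose that $t_0$ and both ends of each of $e_1,\dots,e_K$ are roots. Exchange the head of $e_j$ with the $j$th neighbor of $t_0$, for $j=1,\dots,K$. Then set $c_{t_0}=1$. This multiplies $\det\Am(\cc)$ by exactly $\Lambda>1$.
\item[(III)] Suppose that $t_0$ has a large tree neighborhood with no roots. Set $c_{t_0}=0$. This multiplies $\det\Am(\cc)$ by $(K/\Lambda)\Gamma(t_0,t_0)$. The walks inside the neighborhood give a lower bound on this factor, which tends to $\Lambda_c/\Lambda>1$ as the radius grows.
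\end{itemize}
An \emph{improving pattern} consists of a move, balls $B_0,\dots,B_K$ and a constant $\gamma>1$ with the following property. Whenever the minor is positive and the $e_j$ have disjoint, non-adjacent neighborhoods $B_j$, the move multiplies the minor by at least $\gamma$. For moves (I) and (III) we also require the factor \eqref{switch} or \eqref{flip} to be at least $\gamma$ on $\T$.

An invariant law $\mu$ is \emph{stable} if it has the following three properties.
\begin{itemize}
\item[(S1)] Almost surely there is a root.
\item[(S2)] Almost surely no two roots are adjacent.
\item[(S3)] There are no directed edges $e,f$, in possibly different configurations of the support, with $u_e>u_f$ and $u_{\bar e}>u_{\bar f}$. The bar denotes reversal.
\end{itemize}

\begin{lemma}\label{improve}
If an invariant law is not stable, it gives positive probability to each ball of some improving pattern.
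\end{lemma}

\begin{proof}
If (S1) fails, use move (III). If (S2) fails, use move (II). Otherwise (S3) fails. Its failure is an open condition, so it fails for two absorbing configurations of the support. Their factor \eqref{switch} exceeds one. By Lemma~\ref{local} and continuity, their balls of large radius form an improving pattern for move (I). Balls that a move does not use are chosen arbitrarily from the support.
\end{proof}

We now determine the structure of a stable law. All statements refer to the configurations of its support. Let $D\ge2$ be the least distance between two roots, which is finite because the roots have positive density. Write $D=2r+1$ or $D=2r+2$. A vertex is on the \emph{rim} if its distance to the roots is $r$, and is \emph{free} if this distance is larger. The rim neighbors of a free vertex are its \emph{parents}.

\begin{proposition}\label{structure}
A stable law has the following properties.

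(i) If $D$ is odd, every free vertex has $K$ parents.

(ii) If $D$ is even, there is $m\in\{1,\dots,k\}$ such that every free vertex has $m$ or $m+1$ parents.

(iii) Let $D=2$ and $m=1$, and call the number of parents of a free vertex its type. The vertices of one type, $I$, are pairwise non-adjacent. For some $m'$, every vertex of the other type, $J$, has $m'$ or $m'+1$ neighbors of type $I$.

(iv) Let $K=3$ and $D\le3$. The vertices adjacent to roots form paths, called chains. Either the roots almost surely form a perfect $1$-code, or for some $\ell\ge1$ every chain has $\ell$ or $\ell+1$ vertices.
\end{proposition}

\begin{proof}
Use the messages $x=1-ku\in[0,1]$, for which (S3) has the same form. A root sends $x=1$. Any other vertex sends
\begin{align}
x_{i\to j}=\varphi(s_{i\to j}),\qquad s_{i\to j}=\sum_{l\in\partial i\setminus j}x_{l\to i},\qquad\varphi(s)=\frac{s}{k^2+s}.
\end{align}
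The function $\varphi$ is increasing, subadditive and $k^{-2}$-Lipschitz, and $\varphi(s)<s/k^2$ for $s>0$. Put $\xi_0=1$ and $\xi_{d+1}=\varphi(\xi_d)$. The \emph{depth} of the message $x_{i\to j}$ is the distance from $i$ to the nearest root in its branch.

A message of depth $d$ is at least $\xi_d$. By subadditivity, a message is at most the sum of $\xi_d$ over the roots of its branch, where $d$ is their distance from $i$. There are at most $k^{d-r}$ roots at distance $d>r$, because their $r$th ancestors are distinct. Hence a message of depth more than $r$ satisfies
\begin{align}\label{small}
x\le\sum_{d>r}k^{d-r}\xi_d<\xi_r\sum_{j\ge1}k^{-j}\le\xi_r.
\end{align}
This applies to every message sent by a free vertex.

(i) The middle edge between two roots at distance $2r+1$ carries at least $\xi_r$ in both directions. By Eq.~\eqref{small} and (S3), no two free vertices are adjacent.

(ii) Let $a$ and $b$ be the suprema of the messages of depth $r$ and of depth more than $r$. Then $b\le\xi_r\le a$, so $b\le\varphi(ka)\le a/k$. By induction, messages of depth more than $r+j$ are at most $bk^{-j}$.

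Follow a message of depth $r$ back to its root. At the vertex $j$ steps back, $0\le j<r$, there are $k-1$ side messages. Each has depth more than $r+j$, since $D=2r+2$. The Lipschitz bound gives
\begin{align}
a\le\xi_r+\sum_{j\ge0}(k-1)\,bk^{-j}k^{-2(j+1)}\le\xi_r+\frac a{k^2+k+1}.
\end{align}
Thus $a\le(1+\theta)\xi_r$, where $\theta=1/(k^2+k)$.

We claim that every free vertex has a parent. Let $\sigma$ be the supremum of $s_{v\to p}$ over free vertices $v$ and their parents $p$. Some free vertex has two parents, so $\xi_r\le\sigma\le k$. Let $w,w'$ be adjacent free vertices. Since $x_{w'\to w}<\xi_r\le x_{p\to v}$, condition (S3) gives $s_{w\to w'}\ge\sigma$. By symmetry $x_{w'\to w}\ge\varphi(\sigma)\ge\theta\sigma$. If $w$ has a parent $p$, then
\begin{align}
s_{w\to w'}=s_{w\to p}+x_{p\to w}-x_{w'\to w}\le\sigma+(1+\theta)\sigma-\theta\sigma=2\sigma.
\end{align}
Let $S$ be the supremum of $s_{w\to w'}$ over adjacent free vertices. If $w$ has no parent, then $s_{w\to w'}\le k\varphi(S)<S/k$. The two bounds give $S\le2\sigma$. A vertex with no parent would then have $s_{w\to w'}<2\sigma/k\le\sigma$, a contradiction. This proves the claim.

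If $j\ge1$ of the $k$ inputs of a message from a free vertex come from parents, then
\begin{align}\label{order}
j\xi_r\le s\le(1+\theta)\Big(j+\frac{k-j}k\Big)\xi_r<(j+1)\xi_r.
\end{align}
The last step uses $j+(k-j)/k\le k$ and $\theta k<1/k$. Suppose that $v$ has at least two more parents than $w$. Take a parent $p$ of $v$ and a free neighbor $w'$ of $w$. Then $x_{p\to v}>x_{w'\to w}$ by Eq.~\eqref{small}, and $x_{v\to p}>x_{w\to w'}$ by Eq.~\eqref{order}. This contradicts (S3).

(iii) If one type is absent, call it $I$. Otherwise consider the messages between free vertices. By Eq.~\eqref{order}, those sent by type 2 exceed those sent by type 1. By (S3), edges of types 1--1 and 2--2 cannot both occur. This gives $I$.

Let $\delta_*>0$ be the diameter of the set of these messages, and $\delta$ the larger of the diameters for a single sending type. Each message has at most $k-1$ free inputs, so $\delta\le(k-1)\delta_*/k^2<\delta_*/k$. The gap between the two types is at least $\delta_*-2\delta>(k-2)\delta$. Therefore, of two such messages sent by type $J$, one with more inputs of type 2 is strictly larger.

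Suppose that $v,w$ have type $J$, and $v$ has at least two more neighbors of type $I$ than $w$. Compare an edge from $v$ to type $I$ with an edge from $w$ to type $J$. The first carries larger messages in both directions if $I=2$, and smaller messages in both directions if $I=1$. This contradicts (S3).

(iv) A chain vertex has at most two non-root neighbors, so chains are paths. By (i) and (ii), a chain ends at roots if $D=2$ and at free vertices if $D=3$. Along a chain, messages are transformed by the increasing map $\psi(x)=\varphi(1+x)$. Give a message the class $n\le\infty$ if it has passed $n$ chain vertices since an end.

Class $0$ lies above the range of $\psi$ if $D=2$. By Eq.~\eqref{small} it lies below that range if $D=3$. Applying the iterates of $\psi$ shows that messages are strictly monotone in their class. A chain of $\ell$ vertices has an end edge with classes $(0,\ell)$. A chain of at least $\ell+2$ vertices has an edge with classes at least $(1,\ell+1)$. By (S3) these cannot both occur.

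It remains to treat the case in which all chains are infinite. Chains with one end have probability zero, by the mass transport principle: let each vertex send unit mass to the end of its chain. So almost surely every non-root has exactly one neighboring root.
\end{proof}

\subsection{The glass phase of random regular graphs}\label{S23}

The \emph{empirical law} of $(G,\cc)$ is the invariant law obtained by lifting $\cc$ to $\T$ through a uniformly random covering map. For tree-like graphs it gives the frequency of each ball up to $o(1)$. In Appendix~\ref{app} we deduce the following from Proposition~\ref{structure}.

\begin{proposition}\label{atypical}
Every stable law has a weak neighborhood which, with probability tending to one, contains the empirical law of no configuration on $G_N$.
\end{proposition}

Cover the compact space of invariant laws as follows. For a stable law, take the neighborhood just given. For any other law, take the pattern of Lemma~\ref{improve} and a neighborhood in which the probabilities of its balls are bounded below. A finite subcover gives a finite list $\mathcal P$ of improving patterns, with a common $\gamma>1$, and a constant $\alpha>0$. With probability tending to one,
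\begin{align}\label{key}
\text{every $\cc$ on $G_N$ has a pattern in $\mathcal P$ whose balls all have frequency at least $\alpha$.}
\end{align}

\begin{proof}[Proof of Theorem~\ref{glass}(a)]
View $G=G_N$ as a uniform pairing of $KN$ labeled half-edges, conditioned to be simple. Choose half-edges $e_0,\dots,e_K$ independently and uniformly. For $\pi\in\mathcal P$, let $G^\pi$ be the result of the rewiring in its move, performed regardless of the spins. Set $G^\pi=G$ if two tails coincide or if the result is not simple. For fixed $e_0,\dots,e_K$, the map $G\mapsto G^\pi$ is an involution. So $G^\pi$ is again uniform, and is independent of the $e_j$.

Let $X_\pi$ be the Gibbs probability, on $G$, that the $e_j$ have the disjoint and non-adjacent neighborhoods required by $\pi$. By Eq.~\eqref{key}, $\sum_\pi\mathbb EX_\pi\ge\alpha^{K+1}-o(1)$. Put $\kappa=\alpha^{K+1}/(3|\mathcal P|)$. For large $N$ some $\pi$ has $\mathbb EX_\pi\ge2\kappa$, and hence $X_\pi\ge\kappa$ with probability at least $\kappa$. The move is injective on the configurations where it applies. On this event, therefore, $Z_{G^\pi}\ge\kappa\gamma^\beta Z_G$.

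Let $Y_G=\langle\prod_{j=0}^K(1-c_{t_j})\rangle$ be the probability that all the tails are roots. If they are, the rewiring does not change $\Am(\cc)$. This gives the identity
\begin{align}
Z_{G^\pi}Y_{G^\pi}=Z_GY_G.
\end{align}
So $Y_{G^\pi}\le\gamma^{-\beta}/\kappa$ with probability at least $\kappa$. By equality in law, the same is true of $Y_G$.

On the other hand, the density of roots is bounded below uniformly in $\beta$. Fix a radius $R_0$ for which move (III) increases the minor. If $i$ has a tree neighborhood of this radius with no other root, then $i$ is a root with conditional probability at least $1/2$. A union bound gives $2\langle h\rangle\ge1-(V_{R_0}-1)\langle h\rangle-o(1)$. So with probability tending to one $\langle h^{K+1}\rangle\ge h_0^{K+1}$, where $h_0=1/(V_{R_0}+2)$. Once $\gamma^{-\beta}/\kappa\le h_0^{K+1}/2$, we obtain
\begin{align}\label{lower}
\mathbb E\,|Y_G-\langle h^{K+1}\rangle|\ge\tfrac12\kappa h_0^{K+1}-o(1).
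\end{align}

For any function $F(\cc)$ with $|F|\le1$,
\begin{align}
\frac1N\sum_i\langle\tilde c_iF\rangle^2=\langle q(\cc,\cc')F(\cc)F(\cc')\rangle\le Q_G^{1/2}.
\end{align}
Use this to replace the factors $1-c_{t_j}=h-\tilde c_{t_j}$ in $Y_G$ by $h$, one at a time. The left side of Eq.~\eqref{lower} is then at most $(K+1)(\mathbb EQ_G)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{glass}(b)]
We claim that $\prod_j\mu_M(B_j)\le\gamma^{-\beta}$ for every pattern in $\mathcal P$. For move (I), the edge law of $\mu_M$ shows that the power $\beta$ of the factor \eqref{switch} has mean one over two independent edges. For move (III), the conditional odds that $t_0$ is a root are $\zeta_{t_0}^\beta\ge\gamma^\beta$.

For move (II), put $M_0=M(\{0\})$. A vertex is a root with probability $1/Z_v\le\Lambda^{-\beta}M_0^{-K}$. An edge joins two roots with probability $M_0^2/Z_e\le M_0$. This proves the claim.

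For large $\beta$, each pattern thus has a ball of probability at most $\alpha/2$. Compare this with Eq.~\eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{glass}(c)]
Take a configuration of maximal minor on $G_N$, and its pattern from Eq.~\eqref{key}. One application of the move changes a bounded number of neighborhoods. So the move can be applied $\delta N$ times for a constant $\delta>0$. Choose the locations as in Lemma~\ref{girth}, with $\ell\to\infty$ slowly enough that this excludes only $o(N)$ choices at each step.

The final graph $G_N'$ is tree-like, and its maximal minor is larger by a factor of at least $\gamma^{\delta N}$. Since $Z_{G_N}$ has $2^N$ terms, $f_{G_N'}\le f_{G_N}-\delta\ln\gamma+(\ln2)/\beta$.
\end{proof}

\subsection{The region where the Bethe approximation is exact}\label{S24}

\begin{proof}[Proof of Theorem~\ref{liquid}]
\emph{Uniqueness.} A law on $\T$, or on finitely many copies of it, is a Gibbs measure if each $i$ is a root with conditional probability $\zeta_i^\beta/(1+\zeta_i^\beta)$. These probabilities are continuous in $\cc$. Let $C_{ij}$ be the largest change in the probability at $i$ caused by flipping $c_j$. Dobrushin's theorem \cite{Dobrushin} states that there is at most one such law if $\sup_i\sum_jC_{ij}<1$.

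We have $\zeta_i=(K/\Lambda)\Gamma(i,i)$, computed with $c_i=1$. Turning a vertex $j$ at distance $d$ into a root multiplies this by
\begin{align}
1-\frac{\Gamma(i,j)}{\Gamma(j,j)}\frac{\Gamma(j,i)}{\Gamma(i,i)}\ge1-k^{-2d},
\end{align}
because each fraction is a hitting probability of a killed walk on $\T$. So $\ln\zeta_i$ changes by at most $\frac76k^{-2d}$. Summing over the $Kk^{d-1}$ vertices at each distance gives $C_K$. By Eq.~\eqref{flip}, the derivative of the conditional probability with respect to $\ln\zeta_i$ is at most $\beta/(4\cosh^2(\beta\Delta/2))$. Hence Eq.~\eqref{dob} gives uniqueness.

Equation \eqref{cavity} has a solution by the Schauder--Tychonoff theorem. By construction $\mu_M$ is a Gibbs measure, and $M$ is the law of a message entering a root. So $M$ is unique.

\emph{Local convergence.} In a finite graph, adding an index multiplies a minor by at most $A_{ii}=\Lambda$. The roots therefore dominate an independent set of marks of density $1/(1+\Lambda^\beta)$. Consider finitely many vertices with disjoint tree neighborhoods of diverging radius. By domination, any limit of the Gibbs measures around them is almost surely absorbing. By Lemma~\ref{local} it is a Gibbs measure, so it is a product of copies of $\mu_M$. Applied to two random vertices, this gives $Q_G\to0$.

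\emph{Free energy.} We adapt the decimation of Ref.~\cite{DMSS}. Take vertices $v,w$ with disjoint tree neighborhoods of diverging radius. Form $G^-$ by deleting them and matching the neighbors of $v$ to those of $w$. Let $u_j,u_j'$ be the limiting messages on the $K$ new edges. Let $\varrho(\cc)$ be the weight in $G$, summed over $c_v$ and $c_w$, divided by the weight in $G^-$. By Lemma~\ref{local},
\begin{align}
\varrho\to\frac{[1+z(K-\sum_ju_j)^\beta]\,[1+z(K-\sum_ju_j')^\beta]}{\prod_j(1-u_ju_j')^\beta}.
\end{align}
The limit is bounded, and its mean over $K$ independent edges is $Z_v^2/Z_e^K=e^{2\Phi(M)}$.

To pass to expectations, let $E_d$ be the event that each end of a new edge has a root within distance $d$ in its own branch. On $E_d$, a configuration has positive weight in $G$ exactly when it does in $G^-$. Moreover the entries of $\Lm_{G^-}(\cc)^{-1}$ at those ends are at most $d$, so $\varrho$ is bounded there. We have $Z_G\langle1_{E_d}\rangle_G=Z_{G^-}\langle\varrho1_{E_d}\rangle_{G^-}$. By domination, the probability of $E_d$ tends to one uniformly as $d\to\infty$. Hence $Z_G/Z_{G^-}\to e^{2\Phi(M)}$.

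Now fix $\ell$ and repeat the deletion, choosing $v,w$ more than $\ell+2$ apart and more than $\ell$ from all cycles of length at most $\ell$. By Lemma~\ref{girth}, this can continue until $n=o(N)$ vertices remain. The remaining partition function lies between $1$ and $(1+\Lambda^\beta)^n$. Letting $N\to\infty$ and then $\ell\to\infty$ gives $N^{-1}\ln Z_G\to\Phi(M)$.
\end{proof}

\subsection{Maximal numbers of rooted forests}\label{S25}

\begin{proof}[Proof of Theorem~\ref{codes}]
Let $w_t$ be the number per vertex of closed walks of length $t$ that avoid the roots. Then
\begin{align}\label{loops}
\frac1N\ln\det\Lm(\cc)=(1-h(\cc))\ln K-\sum_{t\ge1}\frac{w_t}{tK^t}.
\end{align}
Passing to a finite cover does not increase $w_t$, and every graph has finite covers of arbitrarily large girth. So tree-like sequences attain $\mathcal F(h)$.

Take such a sequence, with limiting empirical law $\mu$. Disjoint unions show that $\mathcal F$ is concave. Hence, for some $\Lambda>0$, the sequence asymptotically maximizes $N^{-1}\ln\det\Am(\cc)$ over all graphs and configurations. No local change that gains a fixed factor can then be available with positive frequency, since it could be repeated $\delta N$ times.

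If $\Lambda\ge\Lambda_c$, then $\zeta_i<1$ whenever there is a root other than $i$. By Lemma~\ref{local}, removing a root is then such a change. If $\Lambda\le1$, note that adjacent non-roots have positive frequency because $h<1/2$. Turning one of them into a root gains a factor of at least $1+K^{-2}$. So $\Lambda$ satisfies Eq.~\eqref{window}, and $\mu$ is stable by Lemma~\ref{improve}. By Proposition~\ref{structure}(i) and (ii), the roots form a quasi-perfect code.

Packing gives $hV_r\le1$. Covering gives $hV_{r+1}>1$, with strict inequality because $D\le2r+2$. If $h=1/V_s$, it follows that $r=s$ and that the code is perfect. Perfect $s$-codes of $\T$ are all isomorphic, so the limits of the $w_t$ are determined. By Fatou's lemma, $\mathcal F(h)$ is at most the right side of Eq.~\eqref{loops} evaluated at these limits.

Perfect $s$-codes in tree-like graphs attain this value by dominated convergence, since they have $w_t\le K^t(1-K^{-s})^{\lfloor t/s\rfloor}$. Such graphs exist. Take $K$ copies of the radius-$s$ neighborhood of a vertex of $\T$, join the copies of each leaf into a clique, and pass to covers.
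\end{proof}

\section{Conclusion and Discussion}\label{S3}

Diagonal dominance makes the Gaussian equations \eqref{BP} contract for each fixed minor. It does not control the sum over minors. In the window \eqref{window}, a first root increases the minor but a root surrounded by roots decreases it. The preferred arrangement is then a nontrivial code, and on a random regular graph the system freezes without reaching it.

Several questions remain. We have not located the transition temperature. Theorem~\ref{glass}(a) gives a nonzero overlap, but does not show that the overlap fails to concentrate, as in a Parisi solution. The singularity of the free energy is proved for at least one of $G_N$ and $G_N'$, and we expect it for both. Finally, the theorems do not decide the low-temperature behavior at $\Lambda=1$ and $\Lambda=\Lambda_c$, or the intermediate temperatures when $\Lambda$ is just outside the window.

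\appendix

\section{Stable laws have negative entropy}\label{app}

We prove Proposition~\ref{atypical}. Put $\eta(x)=x\ln x$ and $H(p)=-\eta(p)-\eta(1-p)$.

\subsection{The first moment}

Label the directed edges from a finite alphabet by a local rule, so that the label of an edge determines the label of its reverse. Let $H_{\rm star}$ be the entropy of the ordered $K$-tuple of labels leaving a vertex, and $H_{\rm edge}$ the entropy of one label. Define $\Sigma=H_{\rm star}-\frac K2H_{\rm edge}$.

There are at most $\exp(NH_{\rm star}+O(\ln N))$ labelings of $KN$ half-edges with given symmetrized frequencies. A uniform pairing joins each label to its reverse with probability at most $\exp(-\frac K2NH_{\rm edge}+O(\ln N))$. Conditioning on simplicity costs a constant factor, and $\Sigma$ is continuous in the law. So it suffices to find, for each stable law, a rule with $\Sigma<0$. This is the star--edge inequality of Ref.~\cite{BS}. Neighborhoods that do not occur in the support receive an extra label.

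It is convenient to multiply all probabilities by a number $n$ and call the results masses. Then
\begin{align}\label{hom}
n\Sigma=-\sum_{\rm stars}\eta({\rm mass})+\frac K2\sum_{\rm labels}\eta({\rm mass})-\frac{K-2}2\eta(n).
\end{align}
Unless stated otherwise, label an edge by the levels of its two ends. The level of a vertex is its distance to the roots, truncated at $r+1$. In this appendix $h$ denotes the mass of the roots.

A vertex of level $j\in\{1,\dots,r\}$ has $K$ possible positions for its inward edge, each of mass $hk^{j-1}$. In Eq.~\eqref{hom}, these terms cancel against the edges between levels $j-1$ and $j$. The edges leaving the rim outwards have mass $w=hk^r$. The vertices that are not free have mass $(Kw-2h)/(K-2)$.

We use the elementary bounds $-\eta(1-p)\le p-p^2/2$ and $x-\eta(x)\le y-x\ln y$ for $y>0$. We also use
\begin{align}\label{bin}
\mathbb P\big({\rm Bin}(d,p)\in\{m,m+1\}\big)\le\begin{cases}3/4,&1\le m\le d-2,\\ 5/8,&2\le m\le d-3.\end{cases}
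\end{align}
To prove this, write $P_j$ for the binomial probabilities, with $a=P_m$ and $b=P_{m+1}$. We have $P_{j-1}P_{j+1}/P_j^2=\frac j{j+1}\frac{d-j}{d-j+1}$. In the first case this gives $P_{m-1}\ge a^2/(3b)$. In the second it gives $P_{m-1}\ge a^2/(2b)$ and $P_{m-2}\ge a^3/(10b^2)$. The symmetric bounds hold above $m+1$. Now sum, using $a^{j+1}/b^j+b^{j+1}/a^j\ge a+b$.

\subsection{Odd minimum distance}

Normalize $w=1$, and let $p$ be the mass of the free vertices. By Proposition~\ref{structure}(i), a fraction $p$ of the outward rim edges lead to free vertices. These edges contribute at most $KH(p)$ to the star entropy. The free stars contribute $-\eta(p)$, and the outer edges contribute $K\eta(p)+\frac K2\eta(1-p)$. Put $n_0=(K-2k^{-r})/(K-2)$ and $\lambda=\frac{K-2}2\ln n_0$. Using the tangent to $\eta$ at $n_0$,
\begin{align}
n\Sigma&\le-\eta(h)-\eta(p)-\frac K2\eta(1-p)-\frac{K-2}2\eta(n_0+p)\label{odd}\\
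&\le e^{-1}-\lambda n_0+\big(p-\eta(p)\big)-\lambda p-\frac K4p^2.
\end{align}
For $K\ge4$ we have $n_0\ge1+2/k$ and $\ln n_0\ge2/(k+1)$. So $\lambda\ge1/2$ and $\lambda n_0\ge5/6$. Taking $y=1/3$ gives
\begin{align}
n\Sigma\le e^{-1}-\tfrac56+\tfrac13+\tfrac14\big(\ln3-\tfrac12\big)^2<-0.04.
\end{align}
For $K=3$ and $r\ge2$ we have $n_0\ge5/2$, so $n\Sigma\le e^{-1}-\lambda n_0+e^{-\lambda}<-0.14$. The case $K=3$, $r=1$ is treated in the last subsection.

\subsection{Even minimum distance}

Normalize the mass of the free vertices to one, and put $p=w$. By Proposition~\ref{structure}(ii), $m\le Kp\le m+1$. The positions of the parents of a free vertex have entropy $KH(p)-\mathcal D$, where $\mathcal D$ is their relative entropy with respect to independent positions of density $p$. It satisfies $\mathcal D\ge-\ln\mathbb P({\rm Bin}(K,p)\in\{m,m+1\})$. All outward rim edges lead to free vertices. Therefore
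\begin{align}
n\Sigma=\Pi_r(p)-\mathcal D,\qquad\Pi_r(p)=-\eta(h)-\frac K2\eta(1-p)-\frac{K-2}2\eta(n),
\end{align}
with $h=pk^{-r}$ and $n=1+(Kp-2h)/(K-2)$. At fixed $p$, the derivative in $h$ is $\ln(n/h)>0$, so $\Pi_r$ decreases with $r$. Also $\Pi_0=g-\frac K2\omega$, where
\begin{align}
g(p)=\eta(1+p)-\eta(p),\qquad\omega(p)=\eta(1+p)+\eta(1-p)\ge p^2.
\end{align}

A second bound comes from convexity. Let $t=Kp-m$ be the fraction of free vertices with $m+1$ parents. The function $\Psi=\Pi_0-KH$ has $\Psi''\ge k/p$. With $S_j=\Psi(j/K)+\ln\binom Kj$, it follows that
\begin{align}\label{mix}
n\Sigma\le H(t)+(1-t)S_m+tS_{m+1}-\frac{k\,t(1-t)}{2K(m+1)}\le\ln\big(e^{S_m}+e^{S_{m+1}}\big).
\end{align}

\emph{Case 1: $K\ge4$ and $m\ge2$.} For $K=4$ we have $e^{S_2}<0.578$, $e^{S_3}<0.394$ and $e^{S_4}=1/4$. So the bound \eqref{mix} is negative.

Let $K\ge5$. If $m\le K-3$, then $\Pi_0\le g(p)-\max(p,\frac52p^2)$. This concave function peaks at $p=2/5$, where it is less than $0.438<\ln(8/5)\le\mathcal D$. For larger $m$, use $\Pi_0\le g-\frac52\omega$, which decreases for $p\ge2/5$. If $m=K-2$, then $p\ge3/5$ and $\Pi_0<0.1<\ln(4/3)\le\mathcal D$. If $m=K-1$, then $p\ge4/5$ and $\Pi_0<0$.

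\emph{Case 2: $r\ge1$, with $m=1$ or $K=3$.} If $m=1$, then $\mathcal D\ge\ln(4/3)>0.287$. For $K\ge4$, use $\eta(n)\ge n-1$, $p\ge3h$ and $y=1/8$ to get
\begin{align}
\Pi_r\le h-\eta(h)-9h^2\le\tfrac18+\tfrac1{36}(\ln8)^2<0.246.
\end{align}
For $K=3$, the function $\Pi_1$ is concave and $\Pi_1'(1/3)<0$. The values $\Pi_1(1/3)<0.279$ and $\Pi_1(2/3)<-0.07$ settle $m=1$ and $m=2$.

\emph{Case 3: $r=0$, $m=1$ and $K\ge4$.} Here we need Proposition~\ref{structure}(iii). With $\pi_j=j^j/j!$, we have $S_j=\Pi_0(j/K)+\ln(\pi_j\pi_{K-j}/\pi_K)$. The second term decreases with $K$, because $\pi_{j+1}/\pi_j$ increases. The first term is at most $g(p)-jp/2$ at $p=j/K$, and this increases with $p\le1/2$ for $j=1,2$. Evaluating both bounds at $K=4$ gives $S_1<-0.36$ and $S_2<-0.52$.

Let $\tau$ be the mass of type $I$, and let $d_I,d_J$ be the numbers of free neighbors of the two types. Let $p'$ be the fraction of the free neighbors of type $J$ vertices that have type $I$. Then $\tau d_I=(1-\tau)d_Jp'$. If $I=2$, then $t=\tau$. If $I=1$, then $d_I>d_J$, so $t=1-\tau>\tau$. In both cases the first bound in Eq.~\eqref{mix} is at most
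\begin{align}
F(\tau)=H(\tau)-0.36-0.16\tau-\tfrac3{16}\tau(1-\tau).
\end{align}

Now add the types of both ends to the label of each edge between free vertices. The star term of Eq.~\eqref{hom} increases by $(1-\tau)(d_JH(p')-\mathcal D')$, where $\mathcal D'$ is the relative entropy of the positions of the type $I$ neighbors. The edge term changes by $\frac12(1-\tau)d_J[2\eta(p')+\eta(1-p')-\eta(1+p')]$. So $n\Sigma$ drops by
\begin{align}
\mathcal C=(1-\tau)\Big[\frac{d_J}2\omega(p')+\mathcal D'\Big]\ge\frac{d_I^2}{2d_J}\frac{\tau^2}{1-\tau}+(1-\tau)\mathcal D'.
\end{align}

If $I=1$, then $(d_I,d_J)=(k,k-1)$ and $\mathcal C\ge2\tau^2/(1-\tau)$. If $I=2$, then $(d_I,d_J)=(k-1,k)$. When also $m'=0$, the same bound on $\mathcal C$ holds, because $\mathcal D'=\eta(1-kp')-k\eta(1-p')\ge\frac12(k^2-k)p'^2$. The concave function $F-2\tau^2/(1-\tau)$ has value below $-0.021$ and slope in $(-0.012,0)$ at $\tau=1/5$. It is therefore negative everywhere.

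In the remaining cases $I=2$ and $d_I^2/(2d_J)\ge2/3$. If $1\le m'\le k-2$, then $\mathcal D'\ge\ln(4/3)$ by Eq.~\eqref{bin}. The concave function $F-\frac23\tau^2/(1-\tau)-(1-\tau)\ln\frac43$ has value below $-0.12$ and slope in $(-0.08,0)$ at $\tau=1/3$, so it is negative. If $m'=k-1$, then $\tau\ge1/2$ and $F-\mathcal C\le\ln2-0.44-\frac13<0$.

\subsection{Chains in cubic graphs}

It remains to treat $K=3$ and $D\le3$. For a perfect $1$-code, Eq.~\eqref{odd} with $p=0$, $h=1/2$ and $n_0=2$ gives $n\Sigma\le-\frac12\ln2$.

Otherwise the chains have $\ell$ or $\ell+1$ vertices. Let $\nu_j$ be the mass of chains with $j$ vertices, normalized by $\nu_\ell+\nu_{\ell+1}=1$, and let $\bar\ell$ be the mean length. Label an edge inside a chain by the numbers of chain vertices on its two sides, and the other edges by their levels.

Chains of length $j$ have $j-1$ inner labels, each of mass $2\nu_j/3$. Each of their stars has mass $\nu_j/3$, with two exceptions when $D=2$. There the stars at the two ends have mass $2\nu_j/3$, and a single vertex has one star of mass $\nu_1$. These chains therefore contribute $\nu_j\ln(b_j/\nu_j)$ to Eq.~\eqref{hom}, where
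\begin{align}
b_j=3\cdot2^{j-1}\quad(D=3),\qquad b_1=1,\quad b_j=3\cdot2^{j-3}\ \text{ for } j\ge2\quad(D=2).
\end{align}
The roots and their edges contribute $2\eta(h)$.

If $D=3$, the free vertices have mass $2/3$ and contribute $2\eta(2/3)$. Also $h=\bar\ell/3\ge1/3$ and $n=4h+2/3$. Therefore
\begin{align}
n\Sigma\le2\eta(h)+2\eta(2/3)-\tfrac12\eta(n)+\ln3+3h\ln2.
\end{align}
The derivative in $h$ is $2\ln(h/n)+3\ln2<0$, and the value at $h=1/3$ is below $-0.17$.

If $D=2$, then $h=(\bar\ell+2)/3$ and $n=4h-2$. The function $2\eta(h)-\frac12\eta(4h-2)$ is concave, and its tangents are $\ln\frac{2y}{4-y}-2h\ln y$ for $0<y<4$. Maximizing over the $\nu_j$ gives
\begin{align}
e^{n\Sigma}\le\frac{2y}{4-y}\sum_{j=\ell,\ell+1}b_j\,y^{-2(j+2)/3}.
\end{align}
For $\ell\ge2$, the choice $y=2^{3/2}$ makes the right side $3(1+\sqrt2)/8<0.91$. For $\ell=1$, the choice $y=9/4$ makes it less than $0.96$. Thus $\Sigma<0$ in every case, which proves Proposition~\ref{atypical}.

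\end{document}
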